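# Deciding Termination of Ternary Ordered Shift Programs and Toom's Eroder Problem in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear constraints on term sizes give sufficient conditions for the bottom-up evaluation of a logic program to terminate. We show that they can also decide termination, for a class of non-linear programs whose evaluation may stop only because joins eventually fail. In an *ordered shift program*, the predicates form a chain under inclusion, and all other rules change the arguments by constants and increase the last argument. For three arguments and any number of predicates, we prove that termination on all finite sets of facts is decidable. For any number of arguments, we characterize the programs of this class whose derived terms have linear size. It follows that one can decide whether a two-dimensional monotone cellular automaton with totally ordered states erases every finite island. This settles the planar case of a problem of Toom, which was open even for three states. Erosion in linear time is decidable for such automata in every dimension.

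**Keywords:** function symbols, bottom-up evaluation, termination, linear constraints, monotone cellular automata

## 1 Introduction

A logic program with function symbols is *terminating* if its minimal model is finite for every finite set of facts. This property is undecidable, so most work on it looks for sufficient conditions. Calautti, Greco, Molinaro and Trubitsyna (2015) obtain two such conditions from linear constraints. Rule-boundedness compares the weighted size of a head with that of one body atom. Cycle-boundedness makes a similar comparison along the cycles of every *linear version* of the program, obtained by keeping one recursive body atom in each rule.

Both conditions miss programs that terminate because their linear versions grow in incompatible directions.

**Example 1.** Consider the program

$$
\begin{array}{ll}
r_1: & p_2(X,Y,s(T)) \leftarrow p_2(X,Y,T),\ p_1(X,s(Y),T).\\
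r_2: & p_2(s(X),Y,s(T)) \leftarrow p_2(s(X),Y,T),\ p_2(X,Y,T).\\
r_3: & p_1(X,Y,s(T)) \leftarrow p_1(X,Y,T),\ p_1(s(X),Y,T).\\
r_4: & p_1(X,Y,T) \leftarrow p_2(X,Y,T).
\end{array}
$$

Because of $r_2$, it is not rule-bounded and none of its linear versions terminates. Nevertheless, the program terminates. Read $(X,Y)$ as a cell and $T$ as time. In the highest occupied row, $p_2$ disappears from left to right, and then $p_1$ disappears from right to left. The next row follows. On a full square of side $N$, this takes $\Theta(N^2)$ steps. □

This program describes a monotone cellular automaton, in the spirit of an example of de Menezes and Toom (2006). Such an automaton is an *eroder* if it erases every finite island of nonzero states. Eroders were characterized by Toom (1980) for two states, and by Gal'perin (1976) for totally ordered states in one dimension. Toom asked for a characterization with more states. Gács (2023, Section 8) reports that this is open in dimensions above one, and that decidability is unknown even for three states in the plane.

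**Contribution.** We study ordered shift programs, which include Example 1 and encode all monotone automata with totally ordered states and a quiescent zero state.

- In every arity, derived terms have linear size exactly when certain cones, generated by the cycles of linear versions, have no common nonnegative ray (Theorem 1).
- In arity three, non-termination is equivalent to the existence of a *witness* of computably bounded size, defined by linear constraints (Theorems 2 and 3). Hence termination is decidable (Theorem 4).
- For any finite number of totally ordered states, erosion is decidable in the plane, and linear-time erosion is decidable in every dimension (Corollary 1).

**Organization.** Section 2 gives preliminaries. Section 3 treats linear size. Section 4 defines witnesses, and Section 5 proves them correct and complete. Section 6 gives complexity bounds and consequences. Sections 7 and 8 contain related work and conclusions.

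## 2 Preliminaries

**Syntax.** Let $s$ be a unary function symbol and $X_1,\dots,X_D$ distinct variables. A *shift rule* of arity $D$ has a head $p(s^{a_1}(X_1),\dots,s^{a_D}(X_D))$ and a nonempty body of atoms $q(s^{b_1}(X_1),\dots,s^{b_D}(X_D))$, each with $b_D<a_D$. The vector $w=a-b$ is the *displacement* of the body atom. We write the rule as

$$p(z)\leftarrow q_1(z-w_1),\dots,q_k(z-w_k)$$

and call the last coordinate the *clock*.

An *ordered shift program* $P$ has predicates $p_1,\dots,p_m$ of the same arity. It consists of finitely many shift rules and all the *order rules* $p_j(\bar X)\leftarrow p_{j+1}(\bar X)$. An atom $p_j(z)$ has *level* $j$ and *position* $z$.

**Semantics.** Every ground term is $s^n(t)$ for a term $t$ that does not begin with $s$. Atoms with different tuples of such terms $t$ never meet in a rule. We may therefore take positions in $\mathbb N_0^D$.

Let $\mathcal M_N$ be the minimal model of $P$ together with all facts whose positions lie in $\{0,\dots,N\}^D$. Then $P$ is terminating iff every $\mathcal M_N$ is finite. It is *linearly bounded* if the positions in $\mathcal M_N$ have norm $O(N)$. Norms are Euclidean.

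We eliminate the order rules by copying every shift rule for $p_j$ with each head predicate $p_i$, $i<j$. This does not change $\mathcal M_N$. From now on $P$ has this form, and $P_j$ denotes its rules that mention only $p_1,\dots,p_j$.

**Unfoldings.** An *unfolding* of an atom is a finite tree with that atom at the root, in which each inner node and its children form an instance of a rule. Here we allow arbitrary positions in $\mathbb R^D$. The unfolding is *proper* if the root is not a leaf. An unfolding can be translated, and the level of its root can be lowered. We also use the following observation.

**(U)** Suppose that all coordinates in an unfolding are at least $-\rho$ and all leaf positions have norm at most $\rho$. Then translation by a suitable nonnegative vector of norm $O(\rho+1)$ turns it into a derivation in $\mathcal M_N$, with $N=O(\rho+1)$.

Indeed, all its positions lie in one coset of $\mathbb Z^D$. It suffices to make them integral, with coordinates at least as large as every exponent in $P$.

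**Cycles and strategies.** A set of rules defines a graph with an edge from the head predicate to each body predicate, labelled by the displacement. A *cycle* is a simple cycle of this graph, and we identify it with the sum of its labels. Erasing cycles as they close shows that the total displacement of a walk is a sum of cycles and fewer than $m$ labels.

A *strategy from $p$* assigns one rule to each predicate in some set. The set must contain $p$ and all body predicates of the assigned rules. A *counter-strategy from $p$* consists of a set containing $p$ and, for every rule defining a member of the set, a body atom whose predicate is in the set. The cycles of either object are those formed by its edges.

**Lemma 1** (Ehrenfeucht and Mycielski 1979). *Consider a finite set of rules, with empty bodies allowed, a predicate $p$ and a real vector $u$. Either there is a strategy from $p$ whose cycles $w$ all satisfy $u\cdot w\ge0$, or there is a counter-strategy from $p$ whose cycles all satisfy $u\cdot w<0$. The same holds with $>$ and $\le$ in place of $\ge$ and $<$.*

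This is positional determinacy of mean-payoff games. A predicate without rules receives a negative loop, and a rule with an empty body receives a positive loop.

If the first alternative holds from every predicate, one strategy serves them all. List the strategies and use, at each predicate, the first that is defined there. The index used never increases along an edge, so every cycle belongs to a single strategy.

## 3 Cone-bounded Programs

**Definition 1.** A *linear version* $L$ of $P_j$ keeps one body atom of each rule. Let $K(L)$ be the convex cone generated by its cycles reachable from $p_j$, or $\{0\}$ if there are none. Let $\mathcal K_j$ be the finite family of these cones. The program is *cone-bounded* if, for every $j$,

$$\mathbb R_{\ge0}^D\cap\bigcap_{K\in\mathcal K_j}K=\{0\}.$$

To build large derivations, we use a lemma that lets us control one direction at a time. Fix sets $C_1\supseteq\dots\supseteq C_m$ in $\mathbb R^D$. An atom $p_l(y)$ is *$(u,R,B)$-inner* if

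$$y=c-e\quad\text{with}\quad c\in C_l,\quad |e|\le B,\quad u\cdot e\ge R.$$

**Lemma 2** (Gluing). *Let $S\subseteq\mathbb R^D$, and let the clock be bounded below on $C_1$. Suppose that for each unit vector $u$ there is $B_u\ge1$ with the following property. Every $p_j(c)$ with $c\in C_j\setminus S$ has a proper unfolding within distance $B_u$ of $C_1$, each of whose leaves is $(u,1,B_u)$-inner or within distance $B_u$ of $S$.*

*Then there is $\rho$, depending only on the function $u\mapsto B_u$, such that every $p_j(c)$ with $c\in C_j$ has an unfolding within distance $\rho$ of $C_1$ whose leaves are within distance $\rho$ of $S$.*

*Proof.* By compactness, choose unit vectors $u_1,\dots,u_k$ such that every unit vector is within $1/(2B_{u_i})$ of some $u_i$. Put $B=\max_i B_{u_i}$, $\rho_0=B^2+B$ and $\rho=\rho_0+B$.

We prove the conclusion for all atoms $p_j(c+\zeta)$ with $c\in C_j$ and $|\zeta|\le\rho_0$. The induction is on the clock, which is bounded below on these atoms and drops by at least one along each edge of an unfolding.

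If $c\in S$, take the one-node unfolding. Otherwise write $\zeta=|\zeta|u$ with $|u|=1$, and choose $u_i$ within $1/(2B_{u_i})$ of $u$. Translate by $\zeta$ the unfolding of $p_j(c)$ provided for $u_i$.

An inner leaf becomes $p_l(c'+\zeta-e)$, where $c'\in C_l$, $|e|\le B$ and $u\cdot e\ge1/2$. Hence

$$|\zeta-e|^2\le|\zeta|^2-|\zeta|+B^2.$$

If $|\zeta|\ge B^2$, then $|\zeta-e|\le|\zeta|$. Otherwise $|\zeta-e|\le B^2+B$. In both cases the induction hypothesis applies. All other leaves are already within $\rho$ of $S$. □

**Theorem 1.** *An ordered shift program of any arity is linearly bounded iff it is cone-bounded.*

*Proof.* ($\Leftarrow$) We use downward induction on $j$. Let $p_j(y)\in\mathcal M_N$, and let $L$ be a linear version of $P_j$. Follow the choices of $L$ through a derivation of $p_j(y)$, until a fact or a rule outside $P_j$ is reached. Such a rule has a body atom of higher level, so in either case the final position has norm $O(N)$.

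Thus $y$ is within $O(N)$ of every cone in $\mathcal K_j$. By compactness and homogeneity, the largest of these distances is at least a fixed positive multiple of $|y|$ for $y\ge0$. Hence $|y|=O(N)$.

($\Rightarrow$) Suppose that a nonzero $x\ge0$ belongs to every cone in $\mathcal K_j$. In particular, $P_j$ has a rule for $p_j$. Fix $\varepsilon>0$, and choose $r$ with $r\varepsilon\ge1+|w|$ for every displacement $w$. For large $T$, put

$$C=\{\alpha x+b:\ \alpha\ge0,\ |b|+\varepsilon\alpha\le\varepsilon T\}.$$

Let $C_l=C$ for $l\le j$ and $C_l=\emptyset$ for $l>j$. Let $S$ be the ball of radius $\varepsilon T+r|x|$ about $0$. We check the hypothesis of Lemma 2, with bounds independent of $T$.

If $u\cdot x>0$, there is no cone in $\mathcal K_j$ on which $u$ is nonpositive. Lemma 1 gives a strategy in $P_j$ from $p_j$ whose cycles all satisfy $u\cdot w>0$. After a bounded number of its steps, all leaves are inner.

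If $u\cdot x\le0$, put $d=\varepsilon u-x$, so that $u\cdot d\ge\varepsilon$. For $c\in C\setminus S$ we have $c+rd\in C$. Apply any rule of $P_j$ for $p_j$. Its body atoms are inner, because $c-w=(c+rd)-(rd+w)$.

Apply Lemma 2 to $p_j(Tx)$, and then (U). For large $T$ we obtain a position of norm at least $T|x|$ in $\mathcal M_N$, where $N=O(\varepsilon T)$ and the implied constant does not depend on $\varepsilon$. Since $\varepsilon$ was arbitrary, $P$ is not linearly bounded. □

**Example 2.** In Example 1, $\mathcal K_1$ consists of the rays through $(0,0,1)$ and $(-1,0,1)$. The program is not linearly bounded, so the cones of $\mathcal K_2$ share a ray. Keeping the first body atom of every rule shows that it is the ray through $(0,0,1)$. Thus a common ray does not imply non-termination. □

## 4 Witnesses of Non-termination

In this section and the next, $D=3$. Example 1 terminates because its rows are lost one at a time. A witness must therefore specify directions of growth and also show that the outermost rows can persist.

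A *frame* is a finite nonempty set $X$ of pairs $(x,j)$, where $x\in\mathbb R^3_{\ge0}$ has positive clock and $1\le j\le m$. It defines

$$C_j=\operatorname{cone}\{x:(x,l)\in X,\ l\ge j\},\qquad f(u)=\max\{j:(x,j)\in X,\ u\cdot x>0\}.$$

The cone of the empty set is $\{0\}$, and an empty maximum of levels is $0$.

**Definition 2.** A frame satisfies the *cycle condition* if, for every $(x,j)\in X$ and every $K\in\mathcal K_j$, there is $y$ with $x-y\in K$ such that $y=0$ or $(y,l)\in X$ for some $l>j$.

A primitive integer vector $u$ is *critical* if it is orthogonal to two linearly independent cycles of $P$. There are finitely many critical vectors. Fix one, and put $f=f(u)$.

The rays through the cycles in $u^\perp$ divide the half-plane $\{y\in u^\perp:y_3>0\}$ into *cells* $\kappa_1,\dots,\kappa_n$, which we number from left to right. Odd cells are open sectors and even cells are rays. Put

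$$\lambda_i=\max\{j:(x,j)\in X,\ x\in\kappa_i\}.$$

A *profile* $\gamma$ assigns a value $\gamma_j\in\mathbb R\cup\{-\infty\}$ to each level $j>f$. Intuitively, $\gamma_j$ is the largest height $u\cdot y$ reached by level $j$.

For finite $\gamma_j$, a rule for $p_j$ *respects* $\gamma$ if each of its body atoms $p_l(z-w)$ with $l>f$ satisfies

$$\gamma_j-u\cdot w\le\gamma_l.$$

Such an atom is *tight* if equality holds. A cycle of tight atoms is orthogonal to $u$, so it lies in an even cell. The profile is *supported* if every level with a finite value has a rule respecting it.

**Definition 3.** A frame satisfies the *boundary condition* for $u$ if there are supported profiles $\gamma^1,\dots,\gamma^n$ and $\delta^0,\dots,\delta^n$, with $\delta^0=\delta^n=-\infty$, such that the following hold for every $i$.

- **(a)** For $j>f$, the value $\gamma^i_j$ is finite iff $j\le\lambda_i$. Moreover, $\delta^{i-1}\le\gamma^i$ and $\delta^i\le\gamma^i$.
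- **(b)** The levels $j$ with $\gamma^i_j>\delta^i_j$ can be assigned rules respecting $\gamma^i$ so that no cycle of tight atoms among these levels lies in a cell to the left of $\kappa_i$.
- **(c)** The same holds with $\delta^{i-1}$ in place of $\delta^i$, and "right" in place of "left".

A *witness* is a frame that satisfies the cycle condition, and the boundary condition for every critical vector.

The profile $\delta^i$ describes the rows that extend from $\kappa_i$ to $\kappa_{i+1}$. Conditions (b) and (c) keep the other rows from wearing away at their right and left ends.

**Example 3.** For Example 1, the frame $\{((0,0,1),2)\}$ satisfies the cycle condition. Take $u=(0,1,0)$, with the first coordinate increasing to the right. Then $f=0$ and every $\delta^i$ is $-\infty$. Let $\gamma$ be the profile of the cell containing $(0,0,1)$.

Condition (c) cannot use $r_2$, which has the cycle $(1,0,1)$. It must use $r_1$, so $\gamma_1\ge\gamma_2+1$. The only rule for $p_1$ that then respects $\gamma$ is $r_3$, whose cycle $(-1,0,1)$ violates (b). This frame is not a witness. □

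## 5 Correctness and Completeness

**From a witness to an infinite model.** Fix a witness $X$ and a vector $u\ne0$, and put $f=f(u)$. A set of atoms can be *steered to* $Y\subseteq\mathbb R^3$ if for every $R>0$ there is $B$ such that each atom of the set has an unfolding in which

- every node $p_l(y)$ is within distance $B$ of $C_l$, and
- every leaf is $(u,R,B)$-inner or within distance $B$ of $Y$.

Multiplying $u$ by a positive number does not affect this notion. Below, "bounded" refers to constants depending only on $P$, the witness, $u$ and $R$.

We use two operations on these unfoldings. First, a bounded error $d$ in the starting position is harmless: we ask for $R+|u||d|$ and translate. This lets us compose a bounded number of steerings. Second, an unfolding that uses only $P_j$ can be translated by any $c\in C_j$, with target $Y+c$. This is because $C_l+C_j\subseteq C_l$ for $l\le j$.

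Write $\operatorname{ray}(x,j)=\{p_j(tx):t\ge0\}$. If $u$ is critical, choose $x_i\in\kappa_i$ for every $i$, with $(x_i,\lambda_i)\in X$ whenever $\lambda_i>0$.

**Lemma 3.** *If $u$ is critical and $\lambda_i>f$, then $\operatorname{ray}(x_i,\lambda_i)$ can be steered to $\{0\}$.*

*Proof.* Add one constant to all profiles so that their finite values are nonnegative. Let $\pi$ be the orthogonal projection onto $u^\perp$. Let $\mu_i\in u^\perp$ be orthogonal to $x_i$ and positive to its right.

Along each branch we keep a mode, with an invariant for the current atom $p_l(y)$:

- in *ray mode $i$*, $u\cdot y\le\gamma^i_l$;
- in *sector mode $i$*, $u\cdot y\le\delta^i_l$ and $\pi y\in\operatorname{cone}(x_i,x_{i+1})$.

We start in the ray mode of the given ray. A branch stops when $l\le f$, or $u\cdot y\le-R$, or $y_3\le T$. The constant $T\ge0$ is chosen below.

In sector mode $i$, apply a rule respecting $\delta^i$. If the projection of the new position leaves the sector, it is at bounded distance from one of the two bounding rays. Enter the mode of that ray. Its invariant holds by (a).

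In ray mode $i$, suppose that $\mu_i\cdot y\ge0$. If $\gamma^i_l>\delta^i_l$, apply the rule assigned by (b). Otherwise $\delta^i_l=\gamma^i_l$ is finite, so $i<n$, and we enter sector mode $i$. If $\mu_i\cdot y<0$, act symmetrically, using (c) and sector $i-1$.

We claim that $|\mu_i\cdot y|$ is bounded in ray mode $i$, independently of $T$. Consider a maximal run of steps that use the assignment (b) for $i$. It starts with $\mu_i\cdot y$ bounded, since the branch has just entered the mode or changed sides.

During the run, the slack $\gamma^i_l-u\cdot y$ is nonnegative, bounded and nondecreasing. Every non-tight step increases it by at least a fixed positive amount, so there are boundedly many such steps. Between them, every cycle $w$ satisfies $\mu_i\cdot w\ge0$ by (b). Displacements are subtracted, so $\mu_i\cdot y$ increases by only a bounded amount. The other side is symmetric, and the claim follows.

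We can now choose $T$ so large that $\pi y$ lies in the required sector whenever a sector mode is entered. Every branch stops, because the clock decreases.

The height $u\cdot y$ is bounded throughout. Thus each node is at bounded distance from its current ray or sector, which is contained in $C_l$ by (a). It remains to check the leaves.

- A leaf with $y_3\le T$ is at bounded distance from $0$.
- A leaf with $u\cdot y\le-R$ is inner, since its ray or sector lies in $u^\perp$.
- A leaf with $l\le f$ has position $c-e$, with $c\in C_l$ and $e$ bounded. There is $x^+\in C_l$ with $u\cdot x^+>0$. Adding a bounded multiple of $x^+$ to both $c$ and $e$ shows that the leaf is inner. □

**Lemma 4.** *Let $(x,j)\in X$ with $x\notin C_{j+1}$. Suppose that $v\cdot x=0$ and that $v$ is nonpositive on $C_{j+1}$. Then $P_j$ has a strategy from $p_j$ whose cycles all satisfy $v\cdot w\ge0$.*

*Proof.* Otherwise, by Lemma 1, $v$ is negative on $K\setminus\{0\}$ for some $K\in\mathcal K_j$. The cycle condition gives $y\in C_{j+1}$ with $x-y\in K$. Since $v\cdot(x-y)\ge0$, we get $x=y$, a contradiction. □

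**Lemma 5.** *For every $(x,j)\in X$, the set $\operatorname{ray}(x,j)$ can be steered to $C_{j+1}$ using only $P_j$.*

*Proof.* One-node unfoldings suffice in three cases:

- If $x\in C_{j+1}$, the target is already reached.
- If $j\le f$, the root is inner, as at the end of the proof of Lemma 3.
- If $u\cdot x<0$, put $r=R/|u\cdot x|$. For $t\ge r$ the root is inner, since $tx=(t-r)x-(-rx)$. For $t<r$ it is at bounded distance from $0$.

So assume that $x\notin C_{j+1}$, $j>f$ and $u\cdot x=0$. Then $u$ is nonpositive on $C_j$.

We will use the following observation twice. Follow, from $p_j(tx)$, a strategy in $P_j$ whose cycles satisfy $u\cdot w\ge0$. Let $z$ be $tx$ minus the sum of the cycles closed so far that lie in $u^\perp$. As long as $z\in C_j$, closing a bounded number of other cycles makes the current atom inner, and we stop. Until then, its position is at bounded distance from $z$.

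*Case 1: $u$ is not a positive multiple of a critical vector.* All cycles in $u^\perp$ then lie on at most one ray. If $P_j$ has a strategy from $p_j$ with $u\cdot w>0$ on all cycles, a bounded number of its steps makes all leaves inner.

Otherwise Lemma 1 gives $K\in\mathcal K_j$ on which $u$ is nonpositive. Choose $y\in C_{j+1}$ with $x-y\in K$. Since $u\cdot(x-y)\ge0$, the nonzero vector $x-y$ is a nonnegative combination of cycles in $u^\perp$. Hence all cycles in $u^\perp$ are positive multiples of $x-y$.

Follow the strategy of Lemma 4 for $v=u$. The point $z$ moves in bounded steps from $tx$ towards $ty$, along a segment contained in $C_j$. Stop when it reaches or passes $ty\in C_{j+1}$.

*Case 2: after scaling, $u$ is critical.* Let $x\in\kappa_i$, so that $\lambda_i\ge j$. First, $\operatorname{ray}(x_i,j)$ can be steered to $C_{j+1}$ using only $P_j$. To see this, take the unfoldings of Lemma 3, lower the root to level $j$, and stop each branch before its first rule outside $P_j$. That rule has a body atom at bounded distance from $C_{j+1}$. This settles the case where $x$ and $x_i$ are parallel.

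Otherwise choose $\nu$ with $\nu\cdot x=0$ and $\nu\cdot x_i<0$. Suppose that some $y\in C_{j+1}\cap u^\perp$ has $\nu\cdot y>0$. Then $x=ay+bx_i$ with $a,b>0$, and we translate the unfolding of $p_j(tbx_i)$ by $tay$.

If there is no such $y$, then $v=u+\varepsilon\nu$ is nonpositive on the finitely many generators of $C_{j+1}$, for small $\varepsilon>0$. Take the strategy of Lemma 4 for $v$. If $\varepsilon$ is small enough, its cycles satisfy $u\cdot w\ge0$, and those in $u^\perp$ satisfy $\nu\cdot w\ge0$.

Following this strategy, we have $z=\alpha x+\beta x_i$ with $\beta\ge0$. While $\alpha\ge0$, the point $z$ belongs to $C_j$. The clock decreases, so on a branch that has not stopped, $\alpha$ eventually becomes negative. At that moment the position is at bounded distance from the ray through $x_i$, and we continue with the steering of that ray. □

**Theorem 2** (Correctness). *An ordered shift program of arity three that has a witness is not terminating.*

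*Proof.* Fix $u\ne0$. We show by downward induction on $j$ that $\{p_j(c):c\in C_j\}$ can be steered to $\{0\}$. Write

$$c=c'+\sum_{(x,j)\in X}t_x\,x,\qquad c'\in C_{j+1},\quad t_x\ge0.$$

Apply Lemma 5 to one summand $t_xx$, translated by the sum of the other terms, which belongs to $C_j$. At every leaf that is not inner, this summand has been replaced by a point of $C_{j+1}$, up to bounded error. The level of the leaf is at most $j$, so we can continue with the next summand. After at most $|X|$ rounds, all leaves that are not inner are at bounded distance from $C_{j+1}$. We finish by induction, or by $C_{m+1}=\{0\}$.

We now check the hypothesis of Lemma 2 with $S=\{0\}$. For $c\ne0$, it suffices to consider the largest $j$ with $c\in C_j$. Some $(x,j)\in X$ then has $x\notin C_{j+1}$. By the cycle condition the cones in $\mathcal K_j$ are nonzero, so $P_j$ has a rule for $p_j$.

Apply this rule to $p_j(c)$. Its body atoms have levels at most $j$ and are at bounded distance from $c$, so we can steer them to $\{0\}$. This gives the required proper unfolding.

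By Lemma 2 and (U), a single $\mathcal M_N$ contains an atom at bounded distance from each point of the unbounded set $C_1$. □

**From an infinite model to a witness.** Let $n_u$ be the number of cells for the critical vector $u$. Let $\ell$ bound the number of linear versions of each $P_j$, and put

$$b(P)=\Bigl(1+\sum_{u\text{ critical}}(n_u+1)\Bigr)(\ell+1)^m.$$

**Theorem 3** (Completeness). *Every non-terminating ordered shift program of arity three has a witness with at most $b(P)$ pairs.*

*Proof.* Fix an infinite $\mathcal M_N$. For each of its atoms that is not one of the facts, fix a rule instance deriving it. Every step of a derivation changes the clock, so its atoms $p_j(y)$ satisfy $|y|=O(y_3+1)$.

A *sequence of level $j$* is a sequence of atoms $p_j(y_k)\in\mathcal M_N$ with $|y_k|\to\infty$. After passing to a subsequence, all its atoms use the same rule. Each body atom of that rule then gives another sequence.

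*Step 1: the profiles.* Fix a critical $u$. Let $f$ be the largest level on which $u\cdot y$ is unbounded above, or $0$ if there is none. For each even $i$, choose an integer vector $\nu_i$ that vanishes on $\kappa_i$ and is positive on the cells to its right.

A sequence *tends to* $\kappa_i$ if its height $u\cdot y_k$ is constant and:

- for even $i$, its *offset* $\nu_i\cdot y_k$ is constant;
- for odd $i$, $\nu_{i-1}\cdot y_k\to+\infty$ and $\nu_{i+1}\cdot y_k\to-\infty$.

Conditions that mention $\nu_0$ or $\nu_{n+1}$ are omitted, here and below.

For $j>f$, let $\gamma^i_j$ be the largest height of a sequence of level $j$ tending to $\kappa_i$, or $-\infty$ if there is none. The maximum exists because heights are integers bounded above. The body sequences of such a sequence tend to the same cell, so $\gamma^i$ is supported.

For even $i$, restrict this maximum to offsets at least $H$, and let $\delta^i_j$ be its limit as $H\to\infty$. Define $\delta^{i-1}_j$ in the same way, using offsets at most $-H$. Put $\delta^0=\delta^n=-\infty$.

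Let $i$ be even and $\delta^i_j$ finite. This height is attained at arbitrarily large offsets, and some single rule is used at arbitrarily large offsets among these. That rule respects $\delta^i$, so $\delta^i$ is supported.

Clearly $\delta^i\le\gamma^i$. Also $\delta^i\le\gamma^{i+1}$. Indeed, from sequences of height $\delta^i_j$ with offsets tending to infinity, choose one sufficiently late atom each. The chosen atoms tend to $\kappa_{i+1}$. The profile $\delta^{i-1}$ is treated symmetrically.

*Step 2: condition (b) for even $i$.* Let $J=\{j:\gamma^i_j>\delta^i_j\}$. For $j\in J$, consider the sequences of level $j$ and height $\gamma^i_j$ that tend to $\kappa_i$. Their offsets are bounded above. Choose one with the largest offset $\eta_j$, and assign its rule to $j$.

A tight atom of this rule with level $l\in J$ satisfies $\eta_j-\nu_i\cdot w\le\eta_l$. Summing along a cycle $w$ of such atoms gives $\nu_i\cdot w\ge0$, which is (b).

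*Step 3: condition (b) for odd $i$.* For $i=1$, any rules respecting $\gamma^1$ will do. Let $i>1$, and define $J$ as before. A cycle $w\in u^\perp$ lies to the left of $\kappa_i$ iff $\nu_{i-1}\cdot w\le0$.

Take the rules for levels in $J$ that respect $\gamma^i$, and keep only their tight atoms with levels in $J$. If (b) fails, Lemma 1 gives a counter-strategy in this system, from some $j\in J$, whose cycles all satisfy $\nu_{i-1}\cdot w\le0$.

There is $H_0$ with the following property. If $p_l(y)\in\mathcal M_N$ satisfies

$$l\in J,\qquad u\cdot y=\gamma^i_l,\qquad \nu_{i-1}\cdot y\ge H_0,\qquad \nu_{i+1}\cdot y\le-H_0,\tag{1}$$

then it is not one of the facts and its rule respects $\gamma^i$. Otherwise, counterexamples for growing $H_0$ would give a sequence tending to $\kappa_i$, and one of its body sequences would exceed $\gamma^i$.

Take a sequence $p_j(y_k)$ of height $\gamma^i_j$ tending to $\kappa_i$. For large $k$, follow the counter-strategy through the derivation of $p_j(y_k)$ for as long as (1) holds. The first two conditions of (1) are preserved. So is the third, since along the branch

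$$\nu_{i-1}\cdot y\ge\nu_{i-1}\cdot y_k-O(1).\tag{2}$$

The branch is finite, so the fourth condition must eventually fail. For $i=n$ there is no fourth condition, and we have a contradiction.

Let $i<n$, and fix $H\ge H_0$. Steps are bounded, so for all large $k$ the branch contains an atom satisfying (1) with

$$-H-O(1)\le\nu_{i+1}\cdot y\le-H.$$

By (2), the norms of these positions tend to infinity with $k$. A subsequence therefore tends to $\kappa_{i+1}$, with some level $l\in J$, height $\gamma^i_l$ and offset at most $-H$. One level $l$ occurs for arbitrarily large $H$. Then $\delta^i_l\ge\gamma^i_l$, which contradicts $l\in J$.

This proves (b). Condition (c) is symmetric.

*Step 4: finitely many sequences.* Select one arbitrary sequence. For each critical $u$, also select:

- a sequence of level $f$ with $u\cdot y_k\to\infty$, if $f>0$;
- for each $\gamma^i$ with a finite value, a sequence tending to $\kappa_i$ whose level is the largest one with a finite value.

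For each selected sequence $p_j(y_k)$ and each linear version $L$ of $P_j$, follow $L$ through the derivations until a fact or a rule outside $P_j$ is reached. In the second case, pass to a body atom of level above $j$. Let $y'_k$ be the final position. Then $y_k-y'_k$ is at bounded distance from $K(L)$.

Pass to a subsequence of indices, in all selected sequences simultaneously, so that either $y'_k$ is bounded or the final atoms form a sequence of some level $l>j$. In the first case replace $y'_k$ by $0$. In the second case select the new sequence and treat it in the same way. Levels increase, so at most $b(P)$ sequences are selected.

*Step 5: the frame.* Concatenate the $k$-th positions of all selected sequences into one vector $Y_k$. Consider the following finitely many linear forms in $Y_k$:

- all coordinates;
- every critical $u$, and each of its $\nu_i$, applied to each position;
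- the forms in a finite system of inequalities defining $K(L)$, applied to each corresponding difference $y_k-y'_k$.

Pass to a subsequence on which each form is bounded or tends to $+\infty$ or $-\infty$. Orthogonal projection onto the common kernel of the bounded forms moves $Y_k$ by a bounded amount. For large $k$, it therefore gives a vector on which the bounded forms vanish and the others have the signs of their limits. Its components, with the levels of their sequences, define $X$.

These components are nonnegative. Their clocks are positive because $|y|=O(y_3+1)$. Thus $X$ is a frame, and it satisfies the cycle condition by Step 4.

For critical $u$, a component $x$ has $u\cdot x>0$ iff the heights of its sequence tend to $+\infty$. It lies in $\kappa_i$ iff a subsequence tends to $\kappa_i$. By the selection in Step 4, $f(u)$ equals the $f$ of Step 1. The model is closed under lowering levels, so the same selection shows that, for $j>f$, the value $\gamma^i_j$ is finite iff $j\le\lambda_i$. This completes (a), and $X$ is a witness. □

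## 6 Complexity and Consequences

**Theorem 4.** *Termination of ordered shift programs of arity three is decidable, in coNEXPTIME. Linear boundedness of ordered shift programs of arbitrary arity is in NP.*

*Proof.* The numbers of cycles, linear versions and critical vectors are at most exponential in a polynomial of the size of $P$. So is $b(P)$. To find a witness, guess its discrete data:

- the number of pairs, their levels, and the choices of $y$ in the cycle condition;
- for every critical $u$, the sign of each $u\cdot x$, and the cell of $x$ when this is zero;
- the finite entries of the profiles and the comparisons between them;
- the supporting and assigned rules, and which of their atoms are tight.

The conditions on cycles in (b) and (c) can then be checked by enumeration. What remains is an exponential-size system of strict and non-strict linear inequalities. Its unknowns are the vectors, the profile values, and the coefficients expressing membership in the cones. Linear programming solves it in exponential time. By Theorems 2 and 3, non-termination is in NEXPTIME.

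For the second claim, intersect the cones of Definition 1 with the hyperplane where the clock is $1$. By Helly's theorem, an empty intersection is already obtained from the orthant and at most $D$ of the cones. Guess their linear versions for each $j$. Each $K(L)$ is the set of total displacements of nonnegative circulations in the reachable graph of $L$. Emptiness can thus be checked by a linear program of polynomial size, and Theorem 1 applies. □

Consider a cellular automaton on $\mathbb Z^d$ with states $0<1<\dots<m$. Assume that its local rule is monotone and fixes the all-zero configuration. An *island* is a configuration with finitely many nonzero cells. The automaton is an *eroder* if every island eventually becomes zero. It is a *linear eroder* if islands contained in a cube of side $N$ do so in $O(N)$ steps.

**Corollary 1.** *Given such an automaton, with any finite number of totally ordered states, it is decidable whether it is an eroder when $d=2$. For every $d$, it is decidable whether it is a linear eroder.*

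*Proof.* Let $r$ be the radius. Let $p_j(x+rt\mathbf 1,t)$ express that cell $x$ has state at least $j$ at time $t$.

For each local pattern $a$ with output $j\ge1$, introduce a rule for $p_j$. For every neighbour $v$ with $a(v)>0$, it has a body atom of level $a(v)$ and displacement $(r\mathbf 1-v,1)$. The body is nonempty. Adding the order rules gives an ordered shift program of arity $d+1$, all of whose displacements are nonnegative.

If an island is placed far enough inside the positive orthant at time $0$, monotonicity shows that the minimal model describes exactly its evolution. Conversely, the atoms of $\mathcal M_N$ with clock at most $N$ have positions of norm $O(N)$. The later atoms are dominated by the evolution of one island of side $O(N)$.

So the automaton is an eroder iff the program is terminating, and a linear eroder iff the program is linearly bounded. Apply Theorem 4. □

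With two arguments, the order on the predicates is unnecessary.

**Corollary 2.** *Termination is decidable for arbitrary finite sets of shift rules of arity two.*

*Proof.* Number the predicates $p_1,\dots,p_m$. Give every atom of level $j$ a new middle argument $s^{m-j}(Y)$, and add the order rules. Say that $p_j(x,y,t)$ lies in row $y-m+j$.

The shift rules run a copy of the original program in each nonnegative row, and they do not apply in negative rows. The order rules lower the row by one. A finite set of facts therefore reaches only finitely many rows.

If the original program is terminating, every row is finite, by downward induction. Otherwise some finite set of facts makes row $0$ infinite. Apply Theorem 4. □

## 7 Related Work

Decidable sufficient conditions for termination include finite domain programs (Calimeri et al. 2008) and argument-restricted programs (Lierler and Lifschitz 2009). Our use of linear versions, and of linear constraints on their cycles, comes from Calautti et al. (2015). Their criteria apply to general programs and test each linear version separately. Ours apply to a restricted syntax, compare the linear versions with one another, and are exact.

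We do not rely on their soundness theorem for cycle-bounded programs, which needs a further hypothesis in the cited version. Consider the rules $q(X,Y)\leftarrow p(X,Y)$ and $h(X,Y)\leftarrow q(X,Y)$, together with

$$p(X,s^2(Y))\leftarrow h(s(X),Y),\qquad p(s^2(X),Y)\leftarrow h(X,s(Y)).$$

Up to rotation there are two basic cycles, and they admit the weights $(2,1)$ and $(1,2)$. Alternating them increases both arguments forever.

The closest earlier results concern eroders. Toom (1980) gives a criterion by intersections of convex hulls for two states in any dimension. Gal'perin (1976) gives a criterion by boundary velocities for totally ordered states on the line. In both settings every eroder is linear, so Theorem 1 covers both. De Menezes and Toom (2006) show that planar three-state eroders can need quadratic time, and de Santana, Ramos and Toom (2015) study that case further. Gács and Törmä (2022) characterize the one-dimensional eroders that are stable under noise, and note that no characterization of multi-state eroders is known in higher dimensions.

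Lemma 2 is related to the use of large convex sets by Toom (1980), and of droplets in bootstrap percolation by Bollobás, Smith and Uzzell (2015). Reducing a multi-dimensional boundedness objective to games on half-spaces is also the idea behind the bounding games of Jurdziński, Lazić and Schmitz (2015). Here a derivation may travel between several rays and change level on the way. The frame and its profiles account for this.

## 8 Conclusions

For ordered shift programs, linear constraints characterize linear boundedness in every arity and termination in arity three. This decides Toom's eroder problem in the plane for every number of totally ordered states.

The termination proof uses both restrictions. The order on the predicates lets us combine unfoldings along different rays, and it bounds the number of rays needed. Arity three makes the cells of each critical plane linearly ordered. We make no claim about deciding termination in higher arity, or for unordered predicates in arity three. We also have no matching lower bounds for Theorem 4, and finding the exact complexity of planar erosion is a natural next step.
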